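# Exact Semidefinite Counterparts of Robust Programs with Independent Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real semidefinite programs whose data depend, through a linear-fractional representation, on a perturbation that lies in a given subspace of matrices and is bounded in spectral norm. We call the subspace *exact* if the robust feasible set always has a semidefinite representation whose size is bounded in terms of the subspace and the problem dimensions alone. We study the direct sum of two arbitrary subspaces. If one summand consists of nonrepeated scalars, the sum is exact if and only if the other summand is. Otherwise, the sum is exact if and only if each summand consists of one "disc" (a full block with two entries) and nonrepeated scalars. The exceptional case rests on an $\mathcal S$-procedure for two quadratic equations of rank three. As a consequence, we list all exact structures made of full blocks and repeated scalars. Indecomposable subspaces are not classified in general.

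**Key words.** semidefinite programming, robustness, structured uncertainty, semidefinite representation, $\mathcal S$-procedure

**AMS subject classifications.** 90C22, 90C17, 93B35, 14P10

**Notation.** $\|X\|$ is the spectral norm and $|v|$ the Euclidean norm. For sets of matrices, $\mathcal D_1\oplus\mathcal D_2$ is the set of all $\mathbf{diag}(\Delta_1,\Delta_2)$ with $\Delta_i\in\mathcal D_i$. A *Nash* map is one that is analytic and semialgebraic. We use standard facts on semialgebraic sets (selection, generic analyticity, dimension, Sard's theorem, Puiseux expansions) as found in [4].

## 1. Introduction

A robust semidefinite program minimizes a linear objective subject to a linear matrix inequality (LMI) that must hold for all admissible perturbations. In the model of El Ghaoui, Oustry, and Lebret [9], the constraint is

$$
\mathbf F(x,\Delta)=F(x)+L\Delta(I-D\Delta)^{-1}R(x)+R(x)^T(I-D\Delta)^{-T}\Delta^TL^T\succeq0 \tag{1}
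$$

for all $\Delta\in\mathcal D$ with $\|\Delta\|\le1$. Here $F$ and $R$ are affine, and $\mathcal D\subset\mathbf R^{p\times q}$ is an arbitrary subspace, the *structure*. When $\mathcal D=\mathbf R^{p\times q}$, they show that the robust problem is again a semidefinite program (SDP). For other structures they give an SDP that may be conservative. We ask whether some other SDP could be exact.

Much is known about particular relaxations. The block structures for which the usual scalings are lossless were determined in [15, 12]. The conservatism of the standard relaxation for interval uncertainty is bounded in [2], and hierarchies of relaxations with exactness tests are developed in [18]. These results concern specific certificates. Complexity theory does not answer the question either, because it concerns growing structures. Interval uncertainty is NP-hard to handle [13], yet for each fixed number of parameters, enumerating the vertices gives an exact SDP.

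Scheiderer [17] proved that some convex semialgebraic sets have no semidefinite representation. Later examples include separable states [10] and copositive cones [5, 14]. Our negative result uses the method of [17], in the elementary form given in [10], together with the factorization theorem of [11]. It also uses the classical fact that a nonnegative function on a cusp need not be a sum of squares (see [16]), and a rescaling in the spirit of [3]. Our positive result uses Kronecker product constraints, which are known as a way to strengthen relaxations of quadratic programs [1, 7].

The main result of this paper concerns two independent perturbations with arbitrary structures. We require the size of the SDP to be bounded independently of the numerical data, as it is in any explicit formula. We prove that nonrepeated scalars do not affect exactness. Once these are removed, two nonzero perturbations admit an exact SDP only when both range over discs. In particular, nothing except nonrepeated scalars can be added to a full block with three or more entries without losing exactness. We are not aware of an earlier result of this kind for general subspaces.

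Section 2 states the main theorem. Section 3 constructs the exact counterparts, and section 4 proves that there are no others. Section 5 gives examples. The classification of structures of low curvature, on which section 4 relies, is proved in Appendix A.

## 2. Problem definition

### 2.1. Exact structures

Let $\mathbf B=\{\Delta\in\mathcal D:\|\Delta\|\le1\}$. Other radii are obtained by scaling $L$ and $D$. The matrix $D$ is *well posed* if $I-D\Delta$ is invertible on $\mathbf B$. In that case the *robust feasible set* is

$$
\mathcal X=\{x\in\mathbf R^m:\ \mathbf F(x,\Delta)\succeq0\ \text{ for every }\Delta\in\mathbf B\}.
$$

A set has a *representation of size $k$* if it equals $\{x:\exists u,\ A(x,u)\succeq0\}$, where $A$ is an affine map into the real symmetric $k\times k$ matrices.

**DEFINITION 2.1.** *A structure $\mathcal D$ is* exact *if for all $n,m$ there is a $k$ such that every robust feasible set, with $n\times n$ matrix $F$, $m$ variables, and well-posed $D$, has a representation of size at most $k$.*

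We identify structures that differ by orthogonal changes of basis on the left and right, or by zero rows and columns. These operations preserve exactness. A structure is *diagonal* if it is the space of all diagonal $r\times r$ matrices for some $r\ge0$; this models nonrepeated scalars. A *disc* is one of the structures $\mathbf R^{1\times2}$ and $\mathbf R^{2\times1}$.

### 2.2. Main result

**THEOREM 2.1.** *Let $\mathcal D_1,\mathcal D_2$ be linear subspaces of real matrices.*

(a) *If $\mathcal D_1$ is diagonal, then $\mathcal D_1\oplus\mathcal D_2$ is exact if and only if $\mathcal D_2$ is exact.*

(b) *If neither is diagonal, then $\mathcal D_1\oplus\mathcal D_2$ is exact if and only if each $\mathcal D_i$ is the direct sum of a disc and a diagonal structure.*

The matrices $L,R(x),D$ are unrestricted, so both perturbations may act on the same LMI. This distinguishes our setting from the block-full case of [9], where each block acts on a separate constraint.

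### 2.3. Linear-fractional calculus

Put $\mathbf M_D(\Delta)=\Delta(I-D\Delta)^{-1}$. Direct computation gives

$$
\mathbf M_D(\Delta_0+\Delta)=\mathbf M_D(\Delta_0)+(I-\Delta_0D)^{-1}\mathbf M_{\tilde D}(\Delta)(I-D\Delta_0)^{-1},\qquad \tilde D=(I-D\Delta_0)^{-1}D, \tag{2}
$$

$$
\mathbf M_D(L\Delta R)=L\,\mathbf M_{RDL}(\Delta)R,\qquad \mathbf M_{D'}(\mathbf M_D(\Delta))=\mathbf M_{D+D'}(\Delta). \tag{3}
$$

The right-hand sides are defined whenever the left-hand sides, and $\mathbf M_D(\Delta_0)$ in (2), are defined.

A set $\mathcal M$ is *derived from* $\mathcal D$ if $\mathcal M=\{M_0+L\mathbf M_D(\Delta)R:\Delta\in\mathbf B\}$ for constant matrices $M_0,L,R$ and a well-posed $D$. A matrix $D'$ is *admissible* for $\mathcal M$ if $I-D'M$ is invertible on $\mathcal M$. By (2) and (3), $\mathbf M_{D'}(\mathcal M)$ is then also derived from $\mathcal D$. Define

$$
\Gamma(\mathcal M)=\{(z,w):w=M^Tz\text{ for some }M\in\mathcal M\},\qquad W(D')=\{(z,w):z=D'^Tw\}.
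$$

**LEMMA 2.1.** *Suppose $\mathcal D_1\oplus\mathcal D_2$ is exact. Let $\mathcal M_i$ be derived from $\mathcal D_i$, and let $D_i'$ be admissible for $\mathcal M_i$. Consider the cone of quadratic forms that are nonnegative on $\Gamma(\mathcal M_1)\times\Gamma(\mathcal M_2)$ and nonpositive on $W(D_1')\times W(D_2')$. It has a representation whose size is bounded in terms of $\mathcal D_1,\mathcal D_2$ and the dimensions of the matrices in $\mathcal M_1,\mathcal M_2$.*

*Proof.* The map $(z,w)\mapsto(z-D'^Tw,w)$ takes $\Gamma(\mathcal M)$ to $\Gamma(\mathbf M_{D'}(\mathcal M))$ and $W(D')$ to $W(0)$. We may therefore assume $D_i'=0$. The form $Q=z^TAz+2w^TBz-w^TNw$ then belongs to the cone if and only if

$$
\begin{bmatrix}A+MB+B^TM^T&-MN\\-NM^T&N\end{bmatrix}\succeq0\quad\text{for every }M\in\mathcal M_1\oplus\mathcal M_2 .
$$

Indeed, the value of this matrix at $(z,\eta)$ is $Q(z,w)+(\eta-w)^TN(\eta-w)$, where $w=M^Tz$. This is a constraint of type (1) in the variable $x=(A,B,N)$. □

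## 3. Exact counterparts

### 3.1. Nonrepeated scalars

We prove Theorem 2.1(a). By induction it suffices to treat $\Delta=\mathbf{diag}(\delta,\Delta_2)$ with one scalar $\delta$.

Fix $x$, $\Delta_2$, and a vector $\xi$. By (2) and (3), $\xi^T\mathbf F\xi$ has the form $c_0+c_1\delta/(1-d\delta)$, with no pole in $[-1,1]$. It is monotone in $\delta$, so only $\delta=\pm1$ need be considered. For each of these values, the same identities with $\Delta_0=\mathbf{diag}(\delta,0)$ turn (1) into a well-posed constraint of the same type for $\mathcal D_2$. Hence $\mathcal X$ is the intersection of two robust feasible sets for $\mathcal D_2$.

For the converse, take data that vanish on the first block.

### 3.2. An S-procedure for two equations

Let $a(v)$ and $b(v)$ be symmetric $2\times2$ matrices depending linearly on $v\in\mathbf R^N$. For a quadratic map $f$, let $X\mapsto X[f]$ be the linear map that sends $vv^T$ to $f(v)$. Define

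$$
\mathcal R_\pm=\{X\succeq0:\ X[\det a]=X[\det b]=0,\ \ \pm X[a\otimes b]\succeq0\}.
$$

**THEOREM 3.1.** *The convex cone generated by the matrices $vv^T$ with $\det a(v)=\det b(v)=0$ is $\mathcal R_++\mathcal R_-$.*

*Proof.* We repeatedly use the following fact [19]:

(F) If $X\succeq0$ has rank $r$ and $X[f]=0$ for a quadratic form $f$, then $X=\sum_{k\le r}v_kv_k^T$ with $f(v_k)=0$. Equivalently, a traceless form has an orthonormal basis of zeros.

A singular symmetric $2\times2$ matrix is semidefinite, so each generator lies in $\mathcal R_+$ or $\mathcal R_-$. For the converse, changing $b$ to $-b$ shows that it suffices to treat a matrix $X$ spanning an extreme ray of $\mathcal R_+$. Restricting to its range, we assume $X=I_r$. We must find an orthonormal basis of common zeros of $\det a$ and $\det b$.

Number the entries from zero, so that $a=(a_{i+j})$ and $b=(b_{i+j})$ for $i,j\in\{0,1\}$. Define $3\times r$ matrices by $Av=(a_0,a_1,a_2)^T$ and $Bv=(b_0,b_1,b_2)^T$. Put $C=AB^T$ and $Y=X[a\otimes b]\succeq0$. Then

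$$
Y_{(i,k),(j,l)}=C_{i+j,\,k+l}. \tag{4}
$$

*Case 1: $Y(\alpha\otimes\beta)=0$ for some nonzero $\alpha,\beta\in\mathbf R^2$.* The two linear forms making up $a(v)\alpha$ are then orthogonal to the two making up $b(v)\beta$. Hence there is an orthogonal splitting $\mathbf R^r=V_1\oplus V_2$ with $b\beta=0$ on $V_1$ and $a\alpha=0$ on $V_2$. On $V_1$, the form $\det b$ vanishes and $\det a$ is traceless. On $V_2$ the roles are exchanged. Apply (F) on each subspace.

*Case 2: $\operatorname{rank}Y\le2$.* Regard $\mathbf R^2\otimes\mathbf R^2$ as the space of $2\times2$ matrices. By (4), $Y[\det]=0$. By (F), the range of $Y$ is spanned by two tensors $\alpha_1\otimes\beta_1$ and $\alpha_2\otimes\beta_2$, possibly zero. Choosing $\alpha\perp\alpha_1$ and $\beta\perp\beta_2$ leads to Case 1.

In the remaining cases we use extremality. If a symmetric $H$ satisfies $H[\det a]=H[\det b]=0$ and $H[a\otimes b]$ vanishes on $\ker Y$, then $I\pm\epsilon H\in\mathcal R_+$ for small $\epsilon$. So $H$ is a multiple of $I$, and

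$$
r(r+1)/2\le3+4\dim\ker Y. \tag{5}
$$

*Case 3: $\operatorname{rank}Y=4$.* Then $r\le2$. Choose an orthonormal basis $v_k$ of zeros of $\det a$, and write $a(v_k)=\sigma_k\alpha_k\alpha_k^T$ with $\sigma_k=\pm1$. Since $Y=\sum_k\alpha_k\alpha_k^T\otimes\sigma_kb(v_k)$ is positive definite, $r=2$ and both matrices $\sigma_kb(v_k)$ are positive definite. This contradicts $X[\det b]=0$.

*Case 4: $\operatorname{rank}Y=3$, and Case 1 does not apply.* The kernel of $Y$ is spanned by an invertible $2\times2$ matrix. Replacing $b$ by $g^Tbg$ with a suitable invertible $g$, we assume that it is spanned by $e_0\otimes e_1-e_1\otimes e_0$. By (4), $C$ is then a Hankel matrix, and $Y$ is obtained from $C$ by repeating the middle row and column. Thus $C$ is invertible, and (5) gives $r=3$.

Write $B=AS$. Since $C=AS^TA^T$ is symmetric, so is $S$. Let $G$ be the symmetric matrix of the form $\det a$. We have

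$$
\mathbf{Tr}\,G=X[\det a]=0,\qquad \mathbf{Tr}\,GS=C_{02}-C_{11}=0,\qquad \mathbf{Tr}\,GS^2=X[\det b]=0 .
$$

Each spectral projector of $S$ is a polynomial in $S$ of degree at most two. Therefore $\det a$ is traceless on each eigenspace of $S$. On such an eigenspace $b$ is a multiple of $a$, so (F) completes the proof. □

### 3.3. Two discs

**THEOREM 3.2.** *The direct sum of two discs is exact.*

*Proof.* For $v=(\xi,w)$, put

$$
z=L^T\xi+D^Tw,\qquad Q_x(v)=\xi^TF(x)\xi+2w^TR(x)\xi .
$$

Split $z$ and $w$ according to the two blocks. For fixed $\xi$, the vectors $w=\mathbf M_D(\Delta)^TL^T\xi$, $\Delta\in\mathbf B$, are the solutions of $w=\Delta^Tz$. They form the compact set defined by $|w_i|\le|z_i|$, $i=1,2$. Robust feasibility means that $Q_x\ge0$ on this set for every $\xi$.

Suppose $|w_1|<|z_1|$, and write $w_2=\Delta_2^Tz_2$ with $\|\Delta_2\|\le1$. The system $w_2'=\Delta_2^T(D^Tw')_2$ has more unknowns than equations, so it has a solution $w'\neq0$. Both points $w\pm\epsilon w'$ then belong to the set for small $\epsilon$. The same holds with the blocks exchanged. Since $Q_x$ is affine in $w$, it suffices to test the points where $|w_i|=|z_i|$ for both $i$.

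For a disc, one of $z_i,w_i$ is a scalar $s$ and the other is a vector $t\in\mathbf R^2$. The equation $|w_i|=|z_i|$ says that

$$
\det\begin{bmatrix}s+t_1&t_2\\t_2&s-t_1\end{bmatrix}=0 .
$$

Call these two matrices $a(v)$ and $b(v)$. By Theorem 3.1, $x\in\mathcal X$ if and only if $Q_x$ lies in both dual cones $\mathcal R_+^*$ and $\mathcal R_-^*$.

Each $\mathcal R_\pm$ is defined by an LMI of bounded size. Restricted to the span of $\mathcal R_\pm$, and with the common kernel removed, this LMI is strictly feasible. SDP duality then gives a representation of $\mathcal R_\pm^*$ of bounded size. □

*Remark.* The strict version is explicit. By the minimax theorem, $\mathbf F(x,\Delta)\succ0$ on $\mathbf B$ if and only if, for each of the two signs, there are scalars $\tau_1,\tau_2$ and a $4\times4$ matrix $Z\succeq0$ such that

$$
Q_x-\tau_1\det a-\tau_2\det b\pm\mathbf{Tr}\,Z(a\otimes b)
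$$

is a positive definite form in $(\xi,w)$.

## 4. Obstructions to exactness

### 4.1. Curvature rank

For well-posed $D$, define the worst-case function

$$
\phi_D(z,y)=\max_{\Delta\in\mathbf B}z^T\mathbf M_D(\Delta)y .
$$

It is continuous, semialgebraic, and convex in each argument. The *curvature rank* $\kappa(\mathcal D)$ is the largest value of

$$
\operatorname{rank}\nabla^2_{zz}\phi_D+\operatorname{rank}\nabla^2_{yy}\phi_D
$$

over all well-posed $D$ and all points where $\phi_D$ is analytic.

Block-diagonal choices of $D$ show that $\kappa(\mathcal D_1\oplus\mathcal D_2)\ge\kappa(\mathcal D_1)+\kappa(\mathcal D_2)$. For a full block, $\phi_0=|z||y|$, so $\kappa(\mathbf R^{p\times q})\ge p+q-2$.

**THEOREM 4.1.** *If $\kappa(\mathcal D)\le1$, then $\mathcal D$ is diagonal, or is the direct sum of a disc and a diagonal structure. In particular, $\kappa(\mathcal D)=0$ only if $\mathcal D$ is diagonal.*

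**THEOREM 4.2.** *If $\kappa(\mathcal D_1)\ge1$ and $\kappa(\mathcal D_2)\ge2$, then $\mathcal D_1\oplus\mathcal D_2$ is not exact.*

These results complete the proof of Theorem 2.1(b). If neither summand is diagonal, both have $\kappa\ge1$. If their sum is exact, both have $\kappa=1$ by Theorem 4.2, and Theorem 4.1 identifies them. The converse follows from Theorem 3.2 and part (a).

Theorem 4.1 is proved in Appendix A. We now prove Theorem 4.2.

### 4.2. Sums of squares

The following lemma is a limiting version of the criterion in [11, 17, 10]. The normalization of the factors is similar to that in [6].

**LEMMA 4.1.** *Let $\Omega$ be a compact box, let $\gamma:\Omega\to\mathbf R^N$ be continuous and semialgebraic, and let $\gamma_j\to\gamma$ uniformly. Let $\mathcal C_j$ be cones of quadratic forms, nonnegative on $\gamma_j(\Omega)$, with representations of size at most $k$. Let $\mathcal C$ be the set of forms that belong to $\mathcal C_j$ for all large $j$. Then there is a finite-dimensional space $U$ of semialgebraic functions on $\Omega$ such that $Q\circ\gamma$ is a sum of squares from $U$ for every $Q\in\mathcal C$.*

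*Proof.* Fix $j$, and let $A(Q,u)\succeq0$ represent $\mathcal C_j$. Restrict to the affine hull of the solution set and remove the common kernel, so that the LMI is strictly feasible. For each $\omega\in\Omega$, duality gives $Y(\omega)\succeq0$ and $c(\omega)\ge0$ such that

$$
Q(\gamma_j(\omega))=\mathbf{Tr}\,A(Q,u)Y(\omega)+c(\omega)
$$

on the solution set. Thus each $Q\circ\gamma_j$ is a sum of squares from the span of $\sqrt c$ and the entries of $Y^{1/2}$. This span has dimension at most $r=k^2+1$, and $r$ squares suffice. For large $j$, only bounded functions occur in these sums. Let $U_j$ be the subspace of bounded functions in the span.

Choose an Auerbach basis of $U_j$ for the supremum norm. Its elements have norm one, and the coefficients of any function are bounded by the norm of that function. Pad the basis with zeros to form a vector $f_j$ of length $r$. For $Q\in\mathcal C$ and large $j$, we then have $Q\circ\gamma_j=f_j^TG_{Q,j}f_j$, where $G_{Q,j}\succeq0$ is bounded in $j$. Pointwise limits along a nonprincipal ultrafilter give

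$$
Q\circ\gamma=f^TG_Qf,\qquad G_Q\succeq0,\qquad Q\in\mathcal C .
$$

Consider the conditions $Y\succeq0$ and $\mathbf{Tr}\,G_QY=Q(\gamma(\omega))$ for all $Q\in\mathcal C$. The pairs $(Q,G_Q)$ span a finite-dimensional space, so finitely many of these equations imply the rest. The conditions are therefore semialgebraic in $(\omega,Y)$. They are satisfied by $Y=f(\omega)f(\omega)^T$, so they have a semialgebraic solution $Y(\omega)$. Let $U$ be the span of the entries of $Y^{1/2}$. □

### 4.3. A local model

Near a point of curvature, the graph of any structure can be rescaled to resemble a quadric.

**LEMMA 4.2.** *Suppose $\phi_D$ is analytic at a point where its Hessians in $z$ and $y$ have ranks at least $a$ and $b$. For $v=(z_0,z',w_0,w')\in\mathbf R^{1+a}\times\mathbf R^{1+b}$, put*

$$
J(v)=|z'|^2-|w'|^2-2z_0w_0 .
$$

*There are sets $\mathcal M^\epsilon$, $\epsilon>0$, derived from $\mathcal D$, and a constant $C\ge1$, with the following properties.*

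(i) *For each $\eta>0$, the matrix $D'=\eta e_0e_0^T$ is admissible for every $\mathcal M^\epsilon$. On $W(D')=\{z_0=\eta w_0,\ z'=0\}$, we have $J=-|w'|^2-2\eta w_0^2$.*

(ii) *Let $\Gamma^0$ be the closed cone of limits of sequences $v_j\in\Gamma(\mathcal M^{\epsilon_j})$ with $\epsilon_j\to0$. If $v\in\Gamma^0$ and $z_0\ne0$, then $J(v)\ge0$. If $v\in\Gamma^0$ and $z_0=0$, then $|w'|\le C|z'|$. In particular, $J\ge0$ on $\Gamma^0$ when $ab=0$.*

(iii) *Every $v$ with $J(v)=0$ and $z_0\ne0$ is approximated by points of $\Gamma(\mathcal M^\epsilon)$ as $\epsilon\to0$, uniformly on compact sets of such $v$.*

*Proof.* Restrict $z$ to linear combinations of its base value and $a$ directions that are orthonormal for $\nabla^2_{zz}\phi_D$. Do the same for $y$. Subtract a constant matrix to remove the constant, linear, and mixed quadratic terms of the Taylor expansion. This gives a derived set $\mathcal M$ for which

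$$
\psi(s,t):=\max_{M\in\mathcal M}\begin{bmatrix}1\\s\end{bmatrix}^TM\begin{bmatrix}1\\t\end{bmatrix}=\tfrac12(|s|^2+|t|^2)+O(|(s,t)|^3). \tag{6}
$$

Since $\psi(0,0)=0$, the upper left entry of each $M\in\mathcal M$ is nonpositive. Write

$$
M=\begin{bmatrix}-\mu^2&r^T\\c&N\end{bmatrix},\qquad 
M^\epsilon=\begin{bmatrix}-\mu^2/\epsilon^2&r^T/\epsilon\\c/\epsilon&N\end{bmatrix},\qquad \mu\ge0,
$$

and let $\mathcal M^\epsilon$ consist of the matrices $M^\epsilon$. Taking $s=0$ and $t=\theta r$ in (6), with a small fixed $\theta>0$, gives $|r|\le C_1\mu$ uniformly on $\mathcal M$. Similarly, $|c|\le C_1\mu$. The function corresponding to $\mathcal M^\epsilon$ is $\psi^\epsilon(s,t)=\epsilon^{-2}\psi(\epsilon s,\epsilon t)$. It tends to $\frac12(|s|^2+|t|^2)$ in $C^1$ on compact sets.

Property (i) follows from $\det(I-D'M^\epsilon)=1+\eta\mu^2/\epsilon^2$.

For (ii), first let $z_0\ne0$, and scale so that $z_0=1$. In the limit, $w_0+w'^Tt\le\frac12(|z'|^2+|t|^2)$ for all $t$. Taking $t=w'$ gives $J\ge0$. Now suppose $z_0\to0$ along the sequence, and put $\nu=\mu|z_0|/\epsilon$. The equation $w=(M^\epsilon)^Tz$ gives

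$$
z_0w_0\le-\nu^2+C_1\nu|z'|,\qquad |w'|\le C_1\nu+\|N\||z'| .
$$

Since $z_0w_0\to0$, we have $\limsup\nu\le C_1|z'|$, and the bound on $w'$ follows.

For (iii), let $M^\epsilon$ attain $\psi^\epsilon(s,t)$, and put $z=(1,s)$ and $w=(M^\epsilon)^Tz$. Then $w'=\nabla_t\psi^\epsilon\to t$, and $w_0=\psi^\epsilon-w'^Tt\to\frac12(|s|^2-|t|^2)$. These limits are all the zeros of $J$ with $z_0=1$. The others follow by scaling. □

### 4.4. Proof of Theorem 4.2

Suppose the sum is exact. Apply Lemma 4.2 to $\mathcal D_1$ with $a+b=1$, and to $\mathcal D_2$ with $a+b=2$. We use subscripts for the resulting objects. Put $X_i=\{J_i=0\}$ and $X=X_1\times X_2$.

*Coordinates.* In the first factor, let $\alpha_1$ be the single entry of $(z',w')$, let $\alpha_2=\pm w_0$, and let $\alpha_0=z_0+\alpha_2/2$. In the second, let $\beta_0=z_0$, $(\beta_1,\beta_2)=(z',w')$, and $\beta_3=\pm2w_0$. With suitable signs,

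$$
\pm J_1=\alpha_0^2-(\alpha_0-\alpha_2)^2-\alpha_1^2,\qquad \pm J_2=\beta_0\beta_3-\beta_1^2-\sigma\beta_2^2 .
$$

Here $\sigma=-1$ if the second factor has $a=b=1$, and $\sigma=1$ otherwise.

For $\omega=(\alpha_1,\beta_1,\beta_2)\in\Omega=[-\frac12,\frac12]^3$, let $\gamma(\omega)$ be the point of $X$ with these coordinates and with $\alpha_0=\beta_0=1$, $\alpha_2=1-\sqrt{1-\alpha_1^2}$. There is an invertible linear map $g_\omega$ that preserves $J_1,J_2,\alpha_0,\beta_0$ and takes $\gamma(0)$ to $\gamma(\omega)$. It rotates the pair $(\alpha_0-\alpha_2,\alpha_1)$, adds $\beta_0(\omega_2,\omega_3)$ to $(\beta_1,\beta_2)$, and adjusts $\beta_3$ so as to preserve $J_2$.

*A section with a cusp.* Define

$$
\lambda_1=\beta_0-\alpha_0,\qquad \lambda_2=\beta_1-\alpha_1+\sigma\alpha_2,\qquad \lambda_3=\beta_3-2\alpha_2,\qquad h=\alpha_0\alpha_1 .
$$

On the subspace $\lambda_1=\lambda_2=\lambda_3=0$, the equations of $X$ become

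$$
2\alpha_0\alpha_2=\alpha_1^2+\alpha_2^2,\qquad \beta_2^2=2\alpha_1\alpha_2 . \tag{7}
$$

Call this section $Z$. On $Z$ we have $\alpha_0\alpha_2\ge0$ and $\alpha_1\alpha_2\ge0$, and $\alpha_2=0$ implies $\alpha_1=0$. Hence $h\ge0$ on $Z$. Solving (7) with $\alpha_0=1$ and small $\alpha_1=s\ge0$ gives a curve $v(s)$ in $Z$ with

$$
v(s)=\gamma(0)+O(s),\qquad h(v(s))=s. \tag{8}
$$

For $\theta>0$ and $\omega\in\Omega$, compactness shows that

$$
Q=\bigl(h+\theta|\cdot|^2+K(\lambda_1^2+\lambda_2^2+\lambda_3^2)\bigr)\circ g_\omega^{-1}
$$

is positive on $X\setminus\{0\}$ when $K$ is large.

*Meeting the conditions of Lemma 2.1.* Let $W_1,W_2$ be the subspaces in Lemma 4.2(i), with $\eta=1/(40C^2)$, where $C$ is the constant of the second factor. Put

$$
P=(\lambda_1^2+\lambda_2^2)\circ g_\omega^{-1},\qquad 
N=\begin{cases}J_2&\text{if }\sigma=1,\\ J_2+P/(2\eta)&\text{if }\sigma=-1.\end{cases}
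$$

We claim that $N$ is negative definite on $\{0\}\times W_2$, and that on $X_1\times\Gamma_2^0$ it is nonnegative and vanishes only at points of $X$.

For $\sigma=1$ this follows from Lemma 4.2. For $\sigma=-1$, write

$$
P=(\beta_0-\alpha_0)^2+(\beta_1-\omega_2\beta_0-\ell(\alpha))^2,
$$

where $\ell$ is linear and $|\ell|\le3|\alpha_0|$ on $X_1$. On $\{0\}\times W_2$ we have $P\le2\eta^2w_0^2$, so $N\le-|w'|^2-\eta w_0^2$. On $X_1\times\Gamma_2^0$, if $\beta_0\ne0$, then $N\ge J_2\ge0$. If $\beta_0=0$, then $\beta_1^2\le10P$ and $|\beta_2|\le C|\beta_1|$, so $N\ge C^2\beta_1^2$. In this case $N=0$ forces $\beta_1=\beta_2=0$, and hence $J_2=0$. This proves the claim.

Recall that $J_1\ge0$ on $\Gamma_1^0$ and that $J_1$ is negative definite on $W_1$. Choose first $\mu_2$ large, and then $\mu_1$ large. By compactness, the form

$$
Q'=Q+\mu_2N+\mu_1J_1
$$

is positive on $(\Gamma_1^0\times\Gamma_2^0)\setminus\{0\}$ and negative definite on $W_1\times W_2$. It is therefore nonnegative on $\Gamma(\mathcal M_1^\epsilon)\times\Gamma(\mathcal M_2^\epsilon)$ for all small $\epsilon$. Moreover,

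$$
Q'(g_\omega v(s))=s+\theta|v(s)|^2 . \tag{9}
$$

*The contradiction.* Let $\mathcal C_j$ be the cone of Lemma 2.1 for the sets $\mathcal M_i^{1/j}$ and the subspaces $W_i$. These cones have representations of bounded size, and they do not depend on $\omega$ or $\theta$. Lemma 4.2(iii) provides maps $\gamma_j\to\gamma$ with values in the corresponding graphs. By Lemma 4.1, a single finite-dimensional space $U$ of semialgebraic functions expresses every $Q'\circ\gamma$ above as a sum of squares.

Choose an interior point $\omega\in\Omega$ near which all functions in $U$ are analytic. For small $s\ge0$, write $g_\omega v(s)=\gamma(\omega(s))$. By (8), $\omega(s)=\omega+O(s)$.

By (9), $s+\theta|v(s)|^2$ is a sum of squares from the restriction of $U$ to this curve, for every $\theta>0$. The sums of squares from a finite-dimensional function space form a closed cone, because values at finitely many points bound the Gram matrix. Letting $\theta\to0$, we obtain

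$$
s=\sum_if_i(\omega(s))^2,\qquad f_i\in U .
$$

At $s=0$ this gives $f_i(\omega)=0$. Then $f_i(\omega(s))=O(s)$, so $s=O(s^2)$, a contradiction. □

*Remark.* Suppose both summands are full blocks, one with at least two entries and the other with at least three. No rescaling is then needed. Take subblocks of the required dimensions, with $J_i=|z_i|^2-|w_i|^2$, $W_i=W(0)$, and $N=J_2$. The proof shows that a single robust feasible set, with $D=0$, has no representation of any size.

## 5. Examples

### 5.1. Full blocks and repeated scalars

The structures most used in applications are direct sums of full blocks and repeated scalars $\delta I_r$.

**THEOREM 5.1.** *A direct sum of real full blocks and real repeated scalars is exact if and only if, after all $1\times1$ blocks are deleted, what remains is at most one block, or exactly two discs.*

*Proof.* By Theorem 2.1(a), we may delete the $1\times1$ blocks. One full block is exact by [9, Thm. 3.1], the case $L=0$ being trivial. Two discs are exact by Theorem 3.2.

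For $\Delta=\delta I_r$, the determinant $\det(I-\delta D)$ is positive on $[-1,1]$, and $\det(I-\delta D)\mathbf F$ is a matrix polynomial of degree at most $r$. A symmetric matrix polynomial of degree at most $2d$ is positive semidefinite on $[-1,1]$ if and only if it equals $S_0+(1-\delta^2)S_1$, where $S_0,S_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$ [8]. This is an LMI condition of bounded size.

Conversely, each remaining block has $\kappa\ge1$. A full block other than a disc has $\kappa\ge2$. So does $\delta I_r$ for $r\ge2$, by Theorem 4.1, since it contains no matrix of rank one. Superadditivity of $\kappa$ and Theorem 4.2 exclude all other combinations. □

### 5.2. Adding an unstructured block

A structured model $\mathcal D_0$ is often supplemented by a full block that accounts for unmodeled errors. If the full block has at least three entries, Theorems 2.1 and 5.1 show that the sum is exact if and only if $\mathcal D_0$ is diagonal. This holds for every subspace $\mathcal D_0$.

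Similarly, two independent copies of $\mathcal D_0$ form an exact structure if and only if $\mathcal D_0$ is diagonal apart from at most one disc. Three independent copies do so if and only if $\mathcal D_0$ is diagonal.

### 5.3. Sparse perturbations

The results also apply to some indecomposable structures. Let $\mathcal D$ consist of all matrices with a given sparsity pattern. Selecting rows and columns maps its unit ball onto the unit ball of the subpattern. By (3), exactness passes to subpatterns.

Hence no pattern with two rows of disjoint supports, of sizes at least two and at least three, is exact. For example, the tridiagonal matrices of order at least five are not exact, as rows 1 and 4 show.

## 6. Conclusions

For real perturbations bounded in spectral norm, and SDPs of size bounded independently of the data, we have reduced exactness to the indecomposable case. After the nonrepeated scalars are removed, a nonzero exact structure is either indecomposable or a pair of discs. This gives a complete answer for structures made of full blocks and repeated scalars.

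Two questions remain open. The first is to classify the exact indecomposable subspaces, including Hankel and Toeplitz structures. The second concerns the uniform size bound in Definition 2.1. Our general proof uses it, because the rescaling changes $D$. The remark in section 4.4 removes it for two full blocks, but we do not know whether it can always be removed.

## Appendix A. Proof of Theorem 4.1

Assume $\mathcal D\ne\{0\}$ and $\kappa(\mathcal D)\le1$, and write $\phi=\phi_0$. We often use the following fact: if $\|M\|\le1$ and $z^TMy=1$ for unit vectors $z,y$, then $My=z$ and $M^Tz=y$. Steps 1 and 2 are symmetric under transposition.

**Step 1. The worst cases lie on curves.** *There is a compact semialgebraic set $V\subset\mathbf B$ of dimension at most one such that $\phi(z,y)=\max_{M\in V}z^TMy$, and every Nash curve in $V$ has derivative of rank at most one.*

The function $\phi$ is analytic on an open dense semialgebraic set. On each of the finitely many components of this set, one partial Hessian vanishes identically, say $\nabla^2_{zz}\phi$. By homogeneity, $\phi=z^Tg(y)$ locally.

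Let $M$ be a maximizer at $(z,y)$. Then $\tilde z^T(g(\tilde y)-M\tilde y)\ge0$ near $(z,y)$, with equality at that point. Varying $\tilde z$ gives $g(y)=My$. Varying $\tilde y$, for each nearby $\tilde z$, then gives $M=g'(y)$.

The quadratic forms $z^Tg''(y)$ have rank at most one for an open set of $z$, and hence for all $z$. A linear space of such forms has dimension at most one. It follows that $dM=(\lambda^Tdy)\,u\lambda^T$ for some vectors $u,\lambda$ depending on $y$. Thus the maximizer map has a differential of rank at most one, whose values are matrices of rank at most one.

Let $V$ be the closure of the union of the images of these maps. By continuity, $\phi$ is the maximum over $V$. By Sard's theorem, all but finitely many points of $V$ are smooth points with a tangent of rank one. This proves the claim.

**Step 2. Curved pieces of the boundary.** An open dense subset of the boundary of $\mathbf B$ in $\mathcal D$ is a finite union of connected Nash hypersurfaces $\Sigma$, each carrying Nash unit vectors $z(\Delta),y(\Delta)$ with $z^T\Delta y=1$. At $\Delta\in\Sigma$, the unique normalized supporting functional is $E\mapsto z^TEy$. The cone over $\Sigma$ is open, so $\Sigma$ spans $\mathcal D$.

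Consider a Nash curve $\Delta(t)$ in $\Sigma$ with nonzero normal curvature, that is,

$$
\dot z^T\dot\Delta y+z^T\dot\Delta\dot y\ne0. \tag{10}
$$

*We claim that along this curve either $z$ is constant and $\mathcal Dy\subset\mathbf Rz$, or $y$ is constant and $\mathcal D^Tz\subset\mathbf Ry$.*

Put $K(t)=\{M\in V:z(t)^TMy(t)=1\}$. This set is nonempty by Step 1. By analyticity, a given $M$ belongs to $K(t)$ for all $t$ or for finitely many $t$. The pairs $(t,M)$ with $M$ of the second kind form a semialgebraic set of dimension at most one. Hence, outside a finite set of values of $t$, each point of $K(t)$ lies on a Nash branch $M(t)\in K(t)$ that is either constant or a regular local parametrization of $V$. We consider only such $t$.

On each branch, $z^T\dot My=0$, because $z(t)^TM(t')y(t)$ is maximal at $t'=t$. Since $\dot M$ has rank at most one, $\dot My=0$ or $\dot M^Tz=0$. Differentiating $My=z$ and $M^Tz=y$ gives

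$$
\dot z=M\dot y+\dot My,\qquad \dot y=M^T\dot z+\dot M^Tz. \tag{11}
$$

So every $M\in K(t)$ satisfies $\dot z=M\dot y$ or $\dot y=M^T\dot z$.

*Suppose first that $|\dot z|=|\dot y|$.* This common norm is nonzero by (10). Each of the last two equations then implies the other. By (10) and symmetry, assume $\dot z^T\dot\Delta y\neq0$. Testing with $\Delta(t+\theta\epsilon)$, for a small fixed $\theta$ of the appropriate sign, gives

$$
\phi(z+\epsilon\dot z,y)\ge1+c\epsilon^2 \tag{12}
$$

for some $c>0$ and all small $\epsilon>0$.

Choose maximizers $M_\epsilon\in V$ semialgebraically. They converge to a point of $K(t)$. Let $I+e(\epsilon)$ be the $2\times2$ compression of $M_\epsilon$ to the orthonormal pairs $(z,\dot z/|\dot z|)$ and $(y,\dot y/|\dot y|)$. Then $e\to0$.

Since $I+e$ is a contraction, $e+e^T\preceq0$. Thus $e_{11}\le0$ and $(e_{12}+e_{21})^2\le4e_{11}e_{22}$. By Step 1, $e_{12}'e_{21}'=e_{11}'e_{22}'$. Comparing leading Puiseux terms gives $e_{12}e_{21}=O(e_{11}e_{22})$. Consequently $e_{21}^2\le o(1)|e_{11}|$, and

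$$
\phi(z+\epsilon\dot z,y)-1=e_{11}+\epsilon|\dot z|e_{21}\le o(\epsilon^2).
$$

This contradicts (12).

*We may therefore assume $|\dot y|>|\dot z|$ on an interval.* Then $\dot y=M^T\dot z$ is impossible, so every branch has $\dot M^Tz\ne0$ and $\dot My=0$. In particular, every branch parametrizes $V$ locally. Fix $t$, and keep $z,y$ at their values at $t$. For $M=M(t+\tau)$,

$$
|My-z|=O(\tau^2),\qquad 1-z^TMy\ge\tfrac12|M^Tz-y|^2\ge c\tau^2 .
$$

It follows that $|My-z|\le C(1-z^TMy)$ near $K(t)$ in $V$. By compactness, such a bound holds on all of $V$.

Hence $\phi(z+b,y)\le1$ for every small $b\perp z$, with equality attained at $\Delta(t)$. Uniqueness of the supporting functional gives $b^TEy=0$ for all $E\in\mathcal D$. Thus $\mathcal Dy(t)\subset\mathbf Rz(t)$.

Apply this inclusion to $E=\dot M(t_0)=u\lambda^T\in\mathcal D$. By (11), $z^TE\dot y=|\dot y|^2-|\dot z|^2\ne0$ at $t_0$. So $\lambda^Ty(t)\ne0$ for $t\ne t_0$ near $t_0$, and $z(t)$ is parallel to $u$. By analyticity, the claim holds along the whole curve.

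**Step 3. Blocks that determine the norm.** If $\Sigma$ is flat, fix the pair $(z,y)$ at one of its points. Then $\Delta y=z$ and $\Delta^Tz=y$ throughout $\Sigma$. Since $\Sigma$ spans $\mathcal D$, we get $\mathcal Dy\subset\mathbf Rz$ and $\mathcal D^Tz\subset\mathbf Ry$.

If $\Sigma$ is not flat, (10) holds on a nonempty open subset of its tangent bundle. By Step 2 and analyticity, one of $z,y$ is constant on $\Sigma$, say $z$, and $\mathcal Dy(\Delta)\subset\mathbf Rz$ on $\Sigma$. The space $P=\mathcal D^Tz$ is spanned by $y(\Sigma)$, so $\mathcal DP\subset\mathbf Rz$. The surjection $\Delta\mapsto\Delta^Tz$ is open, so $y(\Sigma)$ is open in the unit sphere of $P$. It is also contained in $\{M^Tz:M\in V\}$. Hence $\dim P\le2$.

We have found finitely many pairs of subspaces $(Z_i,P_i)$, of dimensions $(1,1)$, $(1,2)$, or $(2,1)$, with $\mathcal DP_i\subset Z_i$ and $\mathcal D^TZ_i\subset P_i$. The induced block $\Delta_i:P_i\to Z_i$ ranges over all linear maps. By density, $\|\Delta\|=\max_i\|\Delta_i\|$. Keep one pair for each distinct function $\|\Delta_i\|$.

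Each $Z_i\oplus P_i$ is an irreducible invariant subspace for the symmetric matrices

$$
\begin{bmatrix}0&\Delta\\\Delta^T&0\end{bmatrix}\quad(\Delta\in\mathcal D),\qquad \begin{bmatrix}I&0\\0&-I\end{bmatrix}.
$$

The orthogonal projection from one such subspace to another commutes with these matrices, so it is zero or an isomorphism. An isomorphism would make the two block norms equal. The subspaces are therefore orthogonal, and in suitable orthonormal bases

$$
\Delta=\mathbf{diag}(\Delta_1,\dots,\Delta_N,\Delta'),\qquad \|\Delta\|=\max_{i\le N}\|\Delta_i\|. \tag{13}
$$

At this stage the blocks may still be linearly dependent. A rank-one element of $\mathcal D$ is supported on a single block $\Delta_i$ with $i\le N$.

**Step 4. Reduction to a polytope.** By (13), the blocks $\Delta_i$ determine $\Delta$. Each has a single row or column. Hence every linear functional on $\mathcal D$ has the form $\sum_iz_i^T\Delta_iy_i=z^T\Delta y$. Step 1 then shows that $\mathbf B$ is the convex hull of $V$. So $V$ contains all extreme points of $\mathbf B$.

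Suppose there are infinitely many extreme points. Being a semialgebraic set, they contain a regular Nash arc. Its tangents have rank one, so along a subarc they lie in a single block. The subarc is not straight, so they span a space of dimension two. This block is therefore a disc contained in $\mathcal D$, and $\mathcal D$ is the direct sum of this disc and a structure $\mathcal D''$.

The extreme points of $\mathbf B$ then form the product of a circle with those of the unit ball of $\mathcal D''$. Since $\dim V\le1$, the latter ball is a polytope. Also $\kappa(\mathcal D'')\le1$. It remains to prove that a nonzero structure with $\kappa\le1$ and a polytopal ball is diagonal.

**Step 5. Polytopal balls.** Now all blocks $\Delta_i$ in (13) are scalars. We show that every edge $\{\Delta_0+\tau E:|\tau|\le1\}$ of $\mathbf B$ has $\operatorname{rank}E=1$. When $\dim\mathcal D=1$, the edge is $\mathbf B$ itself.

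Suppose $\operatorname{rank}E\ge2$. Summing the constraints $\pm\Delta_i\le1$ that are active on the whole edge gives a functional $(z^0)^T\Delta y^0$ maximized precisely on the edge, with $Ey^0=0$ and $E^Tz^0=0$.

Take a left singular vector $z^1$ and a right singular vector $y^1$ from two different nonzero terms of a singular value decomposition of $E$. Put $z=z^0+\mu z^1$ and $y=y^0+\mu y^1$, with small $\mu>0$. Then

$$
z^TEy=0,\qquad E^Tz\ne0,\qquad Ey\ne0 .
$$

The functional $\ell(\Delta)=z^T\Delta y$ is still maximized precisely on the edge. Since $\mathbf B$ is a polytope, $\ell$ decreases at least linearly with the distance from the edge.

Set $D=-\epsilon(E^Tz)(Ey)^T$ and $z_\epsilon=z-\epsilon\beta Ey$. For small $\epsilon>0$, $D$ is well posed and

$$
z_\epsilon^T\mathbf M_D(\Delta)y=\ell(\Delta)-\epsilon\,(z^T\Delta E^Tz+\beta)(y^TE^T\Delta y)+O(\epsilon^2),
$$

uniformly on $\mathbf B$ together with two derivatives. Choose $\beta$ so that, on the edge, the coefficient of $\epsilon$ is a constant minus $|E^Tz|^2|Ey|^2\tau^2$.

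For small $\epsilon$, the linear decrease of $\ell$ forces all maximizers onto the edge. On the edge there is a unique maximizer, which is interior and nondegenerate. Both properties persist for pairs near $(z_\epsilon,y)$. Thus $\phi_D$ is analytic there.

Let $M'=\frac{d}{d\tau}\mathbf M_D(\Delta_0+\tau E)$, evaluated at the maximizer. By implicit differentiation, the two partial Hessians of $\phi_D$ are positive multiples of

$$
(M'y)(M'y)^T\qquad\text{and}\qquad (M'^Tz_\epsilon)(M'^Tz_\epsilon)^T .
$$

Since $M'\to E$ as $\epsilon\to0$, both are nonzero. This contradicts $\kappa(\mathcal D)\le1$.

Every edge direction therefore has rank one, and so is supported on one scalar block of (13). The edge directions span $\mathcal D$, so $\mathcal D$ is diagonal.

Finally, a structure with a disc summand has $\kappa\ge1$, which gives the last assertion of the theorem. □
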